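# The Complexity of Client-Reshuffling-Based Federated Learning at Every Level of Nonconvexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under client reshuffling, each of $n$ clients takes part in exactly one of the $R=n/C$ rounds of a meta-epoch. Zhang, Yu and Huang recently showed that $O(L\Delta/\epsilon)$ meta-epochs suffice to find an $\epsilon$-approximate stationary point of $L$-smooth nonconvex losses with initial gap $\Delta$, however heterogeneous the data. We determine the optimal complexity, up to logarithms, for every cohort size $C$ and every weak-convexity parameter $\rho\in(0,L]$. Our method, **FedCRP**, replaces $L$ by
$$\mathcal L=\frac{\sqrt{L\rho}}{\min\{R,\sqrt n\}}+\min\Big\{\rho,\Big(\frac{L^2\rho}{n}\Big)^{1/3}\Big\}.$$
It needs no heterogeneity assumption and at most two local gradients per participation. A matching lower bound holds for linear-span methods, even with unlimited local gradient and proximal steps and adaptively chosen permutations. The two bounds reveal an intermediate regime. For $C\le\sqrt n\le L/\rho\le n$, the optimal number of meta-epochs is $\tilde\Theta(\rho\Delta/\epsilon)$, with no polynomial dependence on $L$ or $n$. At $L/\rho=\sqrt n$, reshuffling is slower than unrestricted client selection by a factor $\tilde\Omega(n^{1/4})$.

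## 1 Introduction

In federated learning (FL), a server fits one model to data that stay on many clients. The local datasets can differ greatly, and only a small cohort can be reached in each round. *Client reshuffling* [Malinovsky et al., 2023a] spreads the work evenly: the server passes through a random permutation of the clients before it contacts any of them again.

Zhang et al. [2026] proved that heterogeneity need not slow this scheme down. Their Douglas–Rachford method, FedCDR, satisfies $\mathbb E\|\nabla f(\tilde x)\|^2\le125L\Delta/T$ after $T$ meta-epochs with exact proximal steps, and keeps the $1/T$ rate under summable errors.

This guarantee credits a whole meta-epoch with the progress of one gradient step. It gains nothing from the randomness of the order, and nothing when the losses are nearly convex. The difficulty is that the clients still available in a meta-epoch are exactly those who have not yet influenced the model, so their replies are biased. We therefore ask:

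> *How much progress can one meta-epoch make, given the number of clients, the cohort size and the degree of nonconvexity?*

Our contributions are the following.

- **New Method.** FedCRP (**Fed**erated **C**lient-**R**eshuffling **P**roximal-point method; Algorithm 1) runs accelerated steps against the shrinking pool of unused clients. Depending on the parameters, it completes many proximal steps in one meta-epoch or spreads one over several.
- **Convergence Analysis.** FedCRP needs $\tilde O(1+\mathcal L\Delta/\epsilon)$ meta-epochs. With $\kappa=L/\rho$, the leading term improves on FedCDR by a factor of order at least $\min\{R\sqrt\kappa,(n\kappa)^{1/3}\}$, up to logarithms in $\kappa$.
- **Matching Lower Bound.** Every term of $\mathcal L$ is necessary for linear-span methods. Our hard instance forces the model to record which clients trained it, and then lets only those clients unlock further progress.

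## 2 Related Work

**Federated Optimization under Client Reshuffling.** The bounds of Malinovsky et al. [2023a] and Demidovich et al. [2024] involve measures of heterogeneity. FedCDR [Zhang et al., 2026], which builds on FedDR [Tran-Dinh et al., 2021], removes them and is the closest work to ours. When $\rho<L$, one can also collect one full gradient per meta-epoch and apply the method of Carmon et al. [2018]. This takes $\tilde O(\sqrt{L\rho}\,\Delta/\epsilon)$ meta-epochs. Neither of these last two bounds improves with $n$ or $R$.

**Variance Reduction with and without Replacement.** With unrestricted sampling, smooth nonconvex finite sums need $\Theta(n+\sqrt nL\Delta/\epsilon)$ gradients [Fang et al., 2018, Peng et al., 2026]. Weak convexity is exploited by Allen-Zhu [2017] and Lan and Yang [2019], with lower bounds by Zhou and Gu [2019]. The expression $n^{2/3}L^{2/3}\rho^{1/3}$ in Corollary 2 occurs in Allen-Zhu's upper bound for independent sampling. Here it is the exact cost of reshuffling in one regime. For shuffled variance reduction, see Malinovsky et al. [2023b] and Medyakov et al. [2025]; the nonconvex bound of the latter is linear in $n$.

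**Techniques.** Our method combines accelerated stochastic approximation [Lan, 2012], gradient tables [Defazio et al., 2014], recursive gradient estimates [Nguyen et al., 2017, Fang et al., 2018] and Catalyst acceleration [Lin et al., 2015]. Our lower-bound model follows Arjevani and Shamir [2015]. The hard instance uses fingerprinting with a Beta prior, an idea from differential privacy [Bun et al., 2014, Steinke and Ullman, 2017]. Spreading a weak signal over all components is also the idea behind the lower bound of Peng et al. [2026]. For the first term of $\mathcal L$ we use the chain of Carmon et al. [2021].

## 3 Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $x^0$.

**Assumption 1.** $f(x^0)-\inf f\le\Delta$.

**Assumption 2.** Each $f_i$ has an $L$-Lipschitz gradient and is $\rho$-weakly convex, meaning that $f_i+\frac\rho2\|\cdot\|^2$ is convex. Here $0<\rho\le L$.

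Every $L$-smooth function is $L$-weakly convex, so $\rho=L$ gives exactly the assumptions of Zhang et al. [2026]. The cohort size $C$ divides $n$. We write
$$\kappa=L/\rho,\qquad R=n/C,\qquad N=\min\{R,\sqrt n\},\qquad \Lambda=2\ln(32\kappa),$$
$$\mathcal L=\sqrt{L\rho}/N+\min\{\rho,(L^2\rho/n)^{1/3}\}.$$
A set used as a subscript denotes an average, as in $f_U=|U|^{-1}\sum_{i\in U}f_i$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithms of $n$ and $\kappa$. The proximal point of $c$ is
$$\mathsf p(c)=\arg\min_x\{f(x)+\rho\|x-c\|^2\}.$$

**Definition 1.** A random point $\tilde x$ is *$\epsilon$-approximately stationary* if $\mathbb E\|\nabla f(\tilde x)\|^2\le\epsilon$.

**Definition 2.** (Linear-span method) Let $x^0=0$ and $\mathcal S_0=\{0\}$. For each client $i$ in round $k$, take the smallest subspace that contains $\mathcal S_{k-1}$ and is closed under $\nabla f_i$ and under $\mathrm{prox}_{\eta f_i}$ for all $0<\eta<1/\rho$. Let $\mathcal S_k$ be the sum of these subspaces. A *linear-span method* outputs a point of $\mathcal S_k$ after $k$ rounds.

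This model limits neither local computation nor message length. It contains FedCRP and exact FedCDR, whose initialization counts as one meta-epoch.

## 4 Algorithm

Each meta-epoch uses a fresh uniform permutation. Below, $\gamma_0$ and $\gamma_1$ are sufficiently large absolute constants.

**Batches.** A batch of size $b$ occupies the next $\lceil b/C\rceil$ rounds. The server uses the first $b$ clients of these rounds and ignores the others. The *pool* is the set of clients not yet *used* in the current meta-epoch. The used positions are fixed in advance, so given the earlier batches, each batch is a uniform subset of the pool.

**Accelerated step.** Consider $\psi+\frac\mu2\|\cdot-c\|^2$, where $\psi$ is convex and $2H$-smooth and $0<\mu\le H$. Put $\theta=\frac14\sqrt{\mu/H}$. Starting from $y_0=z_0$, and with an estimate $g_k$ of $\nabla\psi(x_k)$, define $x_k,z_k,y_k$ by
$$
\begin{aligned}
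x_k&=(1-\theta)y_{k-1}+\theta z_{k-1},\\
0&=g_k+\mu(z_k-c)+\tfrac{\mu}{4\theta}(z_k-z_{k-1}),\\
y_k&=(1-\theta)y_{k-1}+\theta z_k .
\end{aligned}\tag{1}
$$
When $g_k$ is a batch average, we take $H=L$ and write $K=\lceil\Lambda/\theta\rceil$.

**The routine Solve.** Let $\nu=\max\{\rho,\gamma_0\Lambda^2L/N^2\}$. Solve minimizes $\phi_{[n]}+\frac\mu2\|\cdot-c\|^2$ for convex $2L$-smooth $\phi_i$ and $\mu\ge\nu$. If $\mu>L$, it takes one full gradient step of size $1/(2L+\mu)$ per meta-epoch. Otherwise each client first stores its gradient $h_i$ of $\phi_i$ at the starting point, and every later meta-epoch does the following.

1. Run $2K$ steps of (1) from the current point, with batches of size $b=\lfloor n/(8K)\rfloor$ and $\psi_i=\phi_i-\langle h_i-h_{[n]},\cdot\rangle$.
2. Move to $y_{2K}$. Each client used in a step $k>K$ then replaces $h_i$ by $\nabla\phi_i(x_k)$.

**The routine Prox.** To approximate $\mathsf p(c)$, consider
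$$\mathcal M(x)=\min_u\big\{f(u)+\rho\|u-c\|^2+\tfrac\nu2\|u-x\|^2\big\}.$$
Prox$(c)$ runs (1) from $c$ with $\psi=\mathcal M-\frac\rho4\|\cdot-c\|^2$, $\mu=\rho/2$ and $H=\nu$, and returns the last $y_k$. It estimates $\nabla\mathcal M(x_k)$ by $\nu(x_k-\tilde u_k)$. Here $\tilde u_k$ is the output of Solve on the problem defining $\mathcal M(x_k)$, started at $x_k$, with $\phi_i=f_i+\frac\rho2\|\cdot-c\|^2$ and quadratic coefficient $\rho+\nu$. Lemmas 7 and 8 give the iteration counts.

**Stages.** Put
$$P=\Big\lfloor\frac{\min\{R/\sqrt\kappa,\ (n/\kappa^2)^{1/3}\}}{\gamma_1\Lambda}\Big\rfloor .$$
A stage receives a center $c$ and an estimate $v$ of $\nabla f(c)$. Define
$$\beta_i(x)=f_i(x)-f_i(c)-\langle\nabla f_i(c),x-c\rangle+\tfrac\rho2\|x-c\|^2 .$$
The stage runs $K$ steps of (1) from $c$, with $\mu=\rho$, $\psi_i=\langle v,\cdot-c\rangle+\beta_i$ and $b=\lceil256/\theta\rceil$. It sets $c^+=y_K$. One more batch $I$, of size $B=\lceil400\kappa P\rceil$, gives
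$$v^+=v+\nabla f_I(c^+)-\nabla f_I(c).$$

**Algorithm 1** FedCRP

1. Set $c_0=x^0$ and $S=\lceil576\rho\Delta/\epsilon\rceil$. If $P\ge1$, round $S$ up to a multiple of $P$.
2. Generate $c_1,\dots,c_S$ as follows.
   - If $P=0$, set $c_{s+1}=\mathrm{Prox}(c_s)$.
   - If $P\ge1$, alternate two meta-epochs. The first sets $v$ to the exact gradient at the current center. The second runs $P$ consecutive stages.
3. **Output** $\tilde x=\mathrm{Prox}(c_s)$, with $s$ uniform in $\{0,\dots,S-1\}$.

A participating client evaluates at most two exact local gradients and exchanges $O(1)$ vectors. It solves no local subproblem.

## 5 Convergence Analysis

**Upper bound.** We begin with the guarantee for FedCRP.

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\epsilon\le\rho\Delta$. Algorithm 1 returns an $\epsilon$-approximate stationary point after*
$$O\Big(\Lambda^3\Big(1+\frac{\mathcal L\Delta}{\epsilon}\Big)\Big)$$
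*meta-epochs.*

Counting rounds displays three regimes.

**Corollary 2.** *The number of communication rounds is*
$$O\Big(\Lambda^3\Big[\frac nC+\Big(\sqrt{L\rho}+\frac{\mathcal N}{C}\Big)\frac\Delta\epsilon\Big]\Big),\qquad
\mathcal N=\begin{cases}n^{2/3}L^{2/3}\rho^{1/3},&1\le\kappa\le\sqrt n,\\ n\rho,&\sqrt n\le\kappa\le n,\\ \sqrt{nL\rho},&\kappa\ge n.\end{cases}$$

The corresponding bound for FedCDR is $O(nL\Delta/(C\epsilon))$ in all three regimes.

**Lower bound.** The next theorem matches Theorem 1 up to logarithms.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $n\ge2$, let $C$ divide $n$, and let $0<\rho\le L$ and $0<\epsilon\le\gamma\rho\Delta$. If*
$$1\le T\le\frac{\gamma\,\mathcal L\Delta}{\epsilon\ln^4(2n)},$$
*then some instance satisfies Assumptions 1 and 2 and has $\|\nabla f(x)\|^2>\epsilon$ for every sequence of $T$ permutations and every $x\in\mathcal S_{RT}$.*

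One instance works for all permutations, so the theorem covers random and adaptive orders. It also separates reshuffling from unrestricted participation.

**Corollary 4.** *If the server may choose any cohort in every round, then in the setting of Theorem 1,*
$$O\big(\Lambda^3R\,(1+\sqrt{L\rho}\,\Delta/(N\epsilon))\big)$$
*rounds suffice. Hence, for $C\le\sqrt n$, $\kappa\le n$ and small $\epsilon$, reshuffling increases the round complexity of linear-span methods by a factor*
$$\tilde\Omega\big(\min\{(n\kappa)^{1/6},\ \sqrt{n/\kappa}\}\big).$$

**Discussion.** Appendix A proves the upper bounds and Appendix B proves Theorem 3. No bound involves a measure of heterogeneity.

The factor in Corollary 4 is not monotone in $\kappa$. It rises from $n^{1/6}$ at $\kappa=1$ to $n^{1/4}$ at $\kappa=\sqrt n$, and falls to $1$ at $\kappa=n$. The reason is that $P$ proximal steps use about $m=\kappa P^2$ clients. These clients carry curvature $mL/n$ that cannot be observed again in the same meta-epoch, and this is harmless only while $mL/n\lesssim\rho/P$. So $P\lesssim(n/\kappa^2)^{1/3}$, which reaches $1$ at $\kappa=\sqrt n$.

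A single proximal step escapes this restriction because it is a convex problem. Its Bregman divergences are nonnegative, so removing a fraction of the clients inflates their average only by a comparable fraction. This produces the plateau $\sqrt n\le\kappa\le n$.

## 6 Conclusion

We determined, up to logarithms, the complexity of client reshuffling for linear-span methods, jointly in the number of clients, the cohort size, the smoothness and the weak convexity. FedCRP attains it without any heterogeneity assumption and improves polynomially on the guarantee for FedCDR.

## A Proofs of the Upper Bounds

We use two standard facts. First, the mean of $b$ vectors drawn uniformly without replacement has variance at most $1/b$ times the mean square of the population. Second, a convex $2L$-smooth function $D$ satisfies
$$D(x')\ge D(x)+\langle\nabla D(x),x'-x\rangle+\tfrac1{4L}\|\nabla D(x')-\nabla D(x)\|^2.\tag{2}$$

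**Lemma 5.** *Let $D$ be convex and $2H$-smooth, with $D(w)=0$ and $\nabla D(w)=0$. For the iteration (1), put $e_k=g_k+\mu(w-c)-\nabla D(x_k)$ and*
$$V_k(D)=D(y_k)+\tfrac\mu2\|y_k-w\|^2+\mu\big(\tfrac18+\tfrac\theta2\big)\|z_k-w\|^2 .$$
*Then $V_0(D)\le2H\|y_0-w\|^2$, and*
$$
\begin{aligned}
V_k(D)\le{}&(1-\theta)V_{k-1}(D)+\theta\big[D(x_k)-\langle\nabla D(x_k),x_k-w\rangle\big]\\
&-\theta\langle e_k,z_{k-1}-w\rangle-\tfrac{\theta\mu}4\|z_{k-1}-w\|^2+\tfrac{4\theta^2}\mu\|e_k\|^2 .
\end{aligned}\tag{3}
$$

*Proof.* The bound on $V_0$ follows from $\mu\le H$ and $\theta\le\frac14$. Translate so that $w=0$, and let $\delta=z_k-z_{k-1}$. We have $y_k-x_k=\theta\delta$ and $H\theta^2=\mu/16$. Smoothness and convexity give
$$D(y_k)\le(1-\theta)D(y_{k-1})+\theta\big[D(x_k)-\langle\nabla D(x_k),x_k\rangle\big]+\theta\langle\nabla D(x_k),z_k\rangle+\tfrac\mu{16}\|\delta\|^2 .$$
By (1),
$$\theta\langle\nabla D(x_k),z_k\rangle=-\theta\langle e_k,z_k\rangle-\theta\mu\|z_k\|^2+\tfrac\mu8\big(\|z_{k-1}\|^2-\|z_k\|^2-\|\delta\|^2\big).$$
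To obtain (3), combine these with the following three inequalities:

- $-\theta\langle e_k,\delta\rangle-\frac\mu{16}\|\delta\|^2\le\frac{4\theta^2}\mu\|e_k\|^2$;
- $\|y_k\|^2\le(1-\theta)\|y_{k-1}\|^2+\theta\|z_k\|^2$;
- $\frac18+\frac\theta4\le(1-\theta)(\frac18+\frac\theta2)$. □

The next lemma handles sampling without replacement.

**Lemma 6.** *Let $\psi_i$, $i\in U_0$, be convex and $2L$-smooth, let $\rho\le\mu\le L$, and let $w$ minimize $\psi_{U_0}+\frac\mu2\|\cdot-c\|^2$. Run (1) with $g_k=\nabla\psi_{I_k}(x_k)$, where $I_k$ is a uniform $b$-subset of $U_{k-1}$ and $U_k=U_{k-1}\setminus I_k$. Assume $b\ge256/\theta$ and $|U_k|\ge2b/\theta$ throughout. Define*
$$D_i(x)=\psi_i(x)-\psi_i(w)-\langle\nabla\psi_i(w),x-w\rangle,\qquad V_k=V_k(D_{U_k}).$$
*Let $\sigma^2$ be the variance of $\nabla\psi_i(w)$ over $U_0$, and let $G_k$ be the mean of $\|\nabla D_i(x_k)\|^2$ over $U_{k-1}$. Then*
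$$\mathbb EV_k+\frac\theta{8L}\mathbb EG_k\le\Big(1-\frac\theta2\Big)\mathbb EV_{k-1}+\frac{\theta\sigma^2}{256L}.\tag{4}$$
*In particular, for $k\ge K$,*
$$\mathbb EV_k\le\frac\rho{16}\|y_0-w\|^2+\frac{\sigma^2}{128L}.\tag{5}$$

*Proof.* Apply (3) with $D=D_{U_{k-1}}$. By (2), applied to each $D_i$, the bracket is at most $-G_k/(4L)$.

The vectors $\xi_i=\nabla\psi_i(w)+\mu(w-c)$ have mean zero over $U_0$, and
$$e_k=\nabla D_{I_k}(x_k)-\nabla D_{U_{k-1}}(x_k)+\xi_{I_k}.$$
Unconditionally, $I_k$ and $U_{k-1}$ are uniform subsets of $U_0$. Since $4\theta^2/\mu=1/(4L)$,
$$\frac{4\theta^2}\mu\mathbb E\|e_k\|^2\le\frac{\mathbb EG_k+\sigma^2}{2Lb}\le\frac{\theta(\mathbb EG_k+\sigma^2)}{512L}.$$
Given the past, $e_k$ has mean $\xi_{U_{k-1}}$. So the two terms of (3) that contain $z_{k-1}-w$ contribute at most
$$\frac\theta\mu\mathbb E\|\xi_{U_{k-1}}\|^2\le\frac{\theta\sigma^2}{\mu|U_{k-1}|}\le\frac{\theta\sigma^2}{8192L}.$$
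Finally, every $D_i$ is nonnegative, so
$$D_{U_k}\le\frac{|U_{k-1}|}{|U_k|}D_{U_{k-1}}\le\Big(1+\frac\theta2\Big)D_{U_{k-1}} .$$
Multiplying the resulting inequality by $1+\theta/2\le9/8$ proves (4). Iterating (4) and using $e^{-\Lambda/2}=1/(32\kappa)$ proves (5). □

**Lemma 7.** *Let Solve start at $x$ on a problem with minimizer $w$, and let $0<\tau\le\frac12$. After $O(\log(\kappa/\tau))$ meta-epochs, its current point $x'$ satisfies $\mathbb E\|x'-w\|^2\le\tau\|x-w\|^2$.*

*Proof.* If $\mu>L$, the condition number is at most $3$ and the claim is standard.

Otherwise $\mu\ge\nu$ gives $1/\theta\le K\le8N/\sqrt{\gamma_0}$. For large $\gamma_0$, this implies $b\ge256/\theta$ and $2K\lceil b/C\rceil\le R/4+2K\le R$. So the steps fit into one meta-epoch. The pool keeps at least $3n/4\ge2b/\theta$ clients, so Lemma 6 applies.

Condition on the start of a meta-epoch. Let $r$ be the distance from the current point to $w$, and put $\mathcal E=\frac1n\sum_i\|h_i-\nabla\phi_i(w)\|^2$. Then $\sigma^2\le\mathcal E$. Summing (4) and using (5) gives
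$$\frac1K\sum_{k=K+1}^{2K}\mathbb EG_k\le\frac{L\mu r^2}2+\frac{3\mathcal E}{32},\qquad L\mu\,\mathbb E\|y_{2K}-w\|^2\le\frac{L\mu r^2}8+\frac{\mathcal E}{64}.$$
Each table entry is replaced with probability $\chi=Kb/n\in[\frac1{16},\frac18]$. Hence the new table satisfies
$$\mathbb E\mathcal E^+=(1-\chi)\mathcal E+\frac\chi K\sum_{k=K+1}^{2K}\mathbb EG_k .$$
It follows that $\mathcal E+L\mu r^2$ contracts in expectation by a factor $31/32$ per meta-epoch. Initially it is at most $5L^2r^2$. □

**Lemma 8.** *Let $r=\|c-\mathsf p(c)\|$. In $O(\Lambda^2+\Lambda^3\sqrt\kappa/N)$ meta-epochs, Prox$(c)$ returns a point $x$ with*
$$\mathbb Ef(x)\le f(c)-\tfrac\rho4r^2,\qquad\mathbb E\|\nabla f(x)\|^2\le9\rho^2r^2 .$$

*Proof.* The function $F=f+\rho\|\cdot-c\|^2$ is $\rho$-strongly convex and $3L$-smooth. Its Moreau envelope $\mathcal M$ is $\nu$-smooth and $\rho/2$-strongly convex, with minimizer $w=\mathsf p(c)$. Let $u_k$ be the exact minimizer defining $\mathcal M(x_k)$. Then $\nabla\mathcal M(x_k)=\nu(x_k-u_k)$, so $\|x_k-u_k\|\le\|x_k-w\|$.

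Put $\mu=\rho/2$, and run each call of Solve with $\tau=\mu^2/(8\nu^2)$. A call takes $O(\Lambda)$ meta-epochs. Apply (3) with $D$ equal to the Bregman divergence of $\psi$ at $w$. The bracket is nonpositive and $e_k=\nu(u_k-\tilde u_k)$. Young's inequality gives
$$V_k(D)\le(1-\theta)V_{k-1}(D)+\tfrac{2\theta}\mu\|e_k\|^2 .$$
Given the past,
$$\mathbb E\|e_k\|^2\le\tfrac{\mu^2}8\|x_k-w\|^2\le\tfrac\mu4V_{k-1}(D).$$
So $V_k(D)$ contracts in expectation by $1-\theta/2$. After $O(\Lambda\sqrt{\nu/\rho})$ steps we have $\mathbb E\|x-w\|^2\le r^2/(6\kappa^2)$, at the stated cost.

The two claims now follow from
$$f(x)\le F(w)+\tfrac{3L}2\|x-w\|^2,\qquad F(w)\le f(c)-\tfrac\rho2r^2,\qquad\nabla f(w)=2\rho(c-w).\qquad\square$$

**Lemma 9.** *If $P\ge1$, then $P$ stages fit into one meta-epoch, and*
$$\rho\sum_{s=0}^{S-1}\mathbb E\|c_s-\mathsf p(c_s)\|^2\le64\Delta .\tag{6}$$

*Proof.* The $P$ stages use $m=P(Kb+B)=O(\Lambda\kappa P^2)$ clients. For large $\gamma_1$,
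$$\kappa Pm/n\le1/16,\qquad P(K+1)+m/C\le R .\tag{7}$$
Thus the stages fit, and the pool always satisfies the condition of Lemma 6.

*One stage.* Condition on the start of a stage, with pool $U$ and error $\zeta=v-\nabla f(c)$. Let $w$ minimize $Q=\psi_U+\frac\rho2\|\cdot-c\|^2$, and put $a=-Q(w)$. Then $Q(c)=0$ and
$$Q(x)+a=D_U(x)+\tfrac\rho2\|x-w\|^2 .$$
In particular $\rho\|c-w\|^2\le2a$. All the gradients $\nabla\psi_i(c)$ equal $v$, so (2) gives $\sigma^2\le4LD_U(c)\le4La$. By (5), $\mathbb EV_K\le a/4$.

Let $U'$ be the pool after the $K$ steps, and let $d=c^+-c$. Since $0\le D_i\le L\|\cdot-w\|^2$, (7) gives $D_U\le D_{U'}+\frac\rho2\|\cdot-w\|^2$. Therefore
$$\mathbb EQ(c^+)\le-a+2\mathbb EV_K\le-a/2,\qquad\rho\,\mathbb E\|d\|^2\le4a+4\mathbb EV_K\le5a .\tag{8}$$
Likewise, $0\le\beta_i\le L\|\cdot-c\|^2$ gives $|\beta_U-\beta_{[n]}|\le\frac\rho{16}\|\cdot-c\|^2$. Hence, for every $x$,
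$$\big|f(x)+\rho\|x-c\|^2-f(c)-Q(x)\big|\le\|\zeta\|\|x-c\|+\tfrac\rho{16}\|x-c\|^2 .\tag{9}$$
Apply (9) at $x=c^+$ and use (8). Apply it also at $x=\mathsf p(c)$, where $Q(x)\ge-a$ and $f(x)+\rho\|x-c\|^2-f(c)\le-\frac\rho2\|x-c\|^2$. Young's inequality yields
$$\mathbb Ef(c^+)\le f(c)-\frac a2+\frac{\|\zeta\|^2}{2\rho},\qquad\rho\|c-\mathsf p(c)\|^2\le8a+\frac{16\|\zeta\|^2}\rho .\tag{10}$$

*The gradient estimate.* We have
$$\nabla f_i(c^+)-\nabla f_i(c)=\nabla D_i(c^+)-\nabla D_i(c)-\rho d .$$
By (2), (8) and $|U'|\ge|U|/2$, the expected mean square of these vectors over $U'$ is at most
$$3(La+8La+5\rho a)\le42La .$$
Their means over $U'$ and over $[n]$ differ by at most $2mL\|d\|/n$. So the increment of $\zeta$ is a martingale difference with second moment at most $42La/B$, plus a bias of norm at most $2mL\|d\|/n$.

Each group of $P$ stages begins with $\zeta=0$. Summing over one group gives
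$$\sum_s\mathbb E\|\zeta_s\|^2\le\Big[\frac{84\kappa P}B+40\Big(\frac{\kappa Pm}n\Big)^2\Big]\rho\sum_s\mathbb Ea_s\le\frac\rho2\sum_s\mathbb Ea_s .$$
The first inequality in (10) now telescopes over all stages to $\sum_s\mathbb Ea_s\le4\Delta$. The second gives (6). □

*Proof of Theorem 1.* Inequality (6) also holds when $P=0$, by the descent estimate in Lemma 8. The gradient estimate in that lemma then gives
$$\mathbb E\|\nabla f(\tilde x)\|^2\le576\rho\Delta/S\le\epsilon .$$

It remains to count meta-epochs. If $P=0$, the definition of $P$ gives $\rho\le\gamma_1\Lambda\mathcal L$. The $O(\rho\Delta/\epsilon)$ calls of Prox therefore cost $O(\Lambda^3\mathcal L\Delta/\epsilon)$.

If $P\ge1$, then $\kappa\le\sqrt n$, $\sqrt\kappa\le N$ and $\rho/P=O(\Lambda\mathcal L)$. The stages cost $2S/P=O(1+\Lambda\mathcal L\Delta/\epsilon)$, and the final call costs $O(\Lambda^3)$. □

*Proof of Corollary 2.* Multiply by $R$ and use $1/N\le1/R+1/\sqrt n$. □

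*Proof of Corollary 4.* Draw every batch of every stage afresh from $[n]$, and take $P=\lfloor N/(\gamma_1\Lambda\sqrt\kappa)\rfloor$. Then $m\le n/16$, so $P$ stages still fit into $R$ rounds. The proofs of Lemmas 6 and 9 hold with every pool equal to $[n]$. All terms caused by a shrinking pool vanish, so the first condition in (7) is not needed. The count above then applies with $\sqrt{L\rho}/N$ in place of $\mathcal L$. Comparison with Theorem 3 gives the stated factor. □

## B Proof of the Lower Bound

We begin with two reductions.

*Proximal steps.* A subspace closed under $\nabla f_i$ is closed under every $\mathrm{prox}_{\eta f_i}$ with $0<\eta<1/\rho$. Indeed, minimize the strongly convex proximal objective over the subspace. Its gradient at the minimizer both lies in the subspace and is orthogonal to it, so it vanishes.

*Rescaling.* Suppose the $f_i$ are $\rho_0$-weakly convex and $\kappa\rho_0$-smooth, with gap at most $\Delta_0$. Put $\lambda^2=\rho\Delta_0/(\rho_0\Delta)$. The functions $(\Delta/\Delta_0)f_i(\lambda x)$ satisfy Assumptions 1 and 2 and have the same invariant subspaces. Squared gradient norms are multiplied by
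$$\rho\Delta/(\rho_0\Delta_0).\tag{11}$$

In B.1 and B.2, $n$ exceeds a large absolute constant $n_0$, and $1\le\kappa\le\sqrt n$. The notation there is independent of Appendix A.

### B.1 Fingerprints

Put
$$P=(n/\kappa^2)^{1/3}\ge1,\qquad p=\frac1{2\kappa},\qquad M=\frac{P^2}p=\frac{2n}{\kappa P},\qquad J=\lceil7\log_2n\rceil .$$
Note that $n^{1/3}\le\kappa P\le\sqrt n$.

A *column* is a vector $X\in\{0,1\}^n$ with the following law. Draw $\pi\sim\mathrm{Beta}(pM,(1-p)M)$, and then draw the $X_i$ independently from $\mathrm{Bernoulli}(\pi)$. A *table of level $j$* consists of $2^j$ independent columns. Row $i$ belongs to client $i$.

Let $\mathcal H_j$ be the space of real functions on these tables, with inner product $\langle x,x'\rangle=\mathbb E[xx']$. It is a finite-dimensional Euclidean space, and $\mathcal H_{j+1}=\mathcal H_j\otimes\mathcal H_j$. The probability law serves only to define these spaces; our instance is deterministic.

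Let $s_i$ be the average over columns of $P(X_i/p-1)$, and let $\bar s=\frac1n\sum_is_i$. Thus $-P\le s_i\le2\kappa P$.

**Lemma 10.** *At level $0$, $\Pr(\bar s\le-\frac1{20})\ge\frac1{16}$. At level $j$, for a set $A$ of $k\ge1$ rows and $u>0$,*
$$\Pr\Big(\sum_{i\in A}s_i\le-u\Big)\le\exp\Big(-\frac{2^ju^2}{2k(M+k)}\Big).\tag{12}$$

*Proof.* Both Beta parameters are at least $1$. So $Y=P(\pi/p-1)$ is log-concave, with mean $0$ and variance $(1-p)M/(M+1)\ge\frac13$. A log-concave variable lies below its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation [Lovász and Vempala, 2007, Section 5]. Hence $\Pr(Y\le-0.1)\ge0.19$. Given $\pi\le p$, the variable $\bar s$ has mean $Y$ and variance at most $M/n\le2n^{-1/3}$. Chebyshev's inequality proves the first claim.

For the second, consider one column and let $p_l=(pM+X_1+\dots+X_l)/(M+l)$. Given the earlier entries, $X_l$ is $\mathrm{Bernoulli}(p_{l-1})$. For $0\le v'\le v$, the inequality $1-e^{-t}\ge t-t^2/2$ gives
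$$\mathbb E\big[e^{-v'p_l}\mid X_1,\dots,X_{l-1}\big]\le\exp\Big(-\Big(v'-\frac{v^2}{2(M+l)^2}\Big)p_{l-1}\Big).$$
Iterate this and use $\sum_{l\le k}(M+l)^{-2}\le k/(M(M+k))$. We obtain
$$\mathbb Ee^{-vp_k}\le\exp\Big(-pv+\frac{pv^2k}{2M(M+k)}\Big).$$
If this exponent is positive, the bound is trivial. Otherwise every intermediate $v'$ is nonnegative, as required.

Since $\sum_{i\le k}s_i=\frac Pp(M+k)(p_k-p)$, exchangeability gives
$$\mathbb E\exp\Big(-\lambda\sum_{i\in A}s_i\Big)\le e^{\lambda^2k(M+k)/2}\qquad(\lambda\ge0).$$
A Chernoff bound over the independent columns proves (12). □

Define thresholds and caps by
$$\vartheta_j=\frac1{20}\Big(1-\frac j{2J+2}\Big),\qquad\tau_0=8,\qquad\tau_{j+1}=32\tau_j^2 .$$
Then $\vartheta_{J+1}=1/40$ and $32\tau_j=256^{2^j}$.

On $\mathcal H_J$, let $E_i$ be conditional expectation given all rows except row $i$. It is an orthogonal projection. Define
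$$B_i=\Big\{s_i-E_is_i<-\frac M{160n}\Big\},\qquad A_*=\{i:B_i\text{ occurs}\},\qquad Z=\{|A_*|>\delta M\},$$
where $\delta>0$ is a small absolute constant. We think of $B_i$ as the event that a table bears the fingerprint of client $i$.

**Lemma 11.** *(a) The operators $1_{B_i}E_i$ and $E_i1_{B_i}$ have norm at most $n^{-2}$.*

*(b) Let $x\in\mathcal H_J$ be supported on $\{\bar s\le-1/40\}$, with $0\le x\le2\tau_J$ and $\|x\|\ge\frac12$. Then $\|1_Zx\|\ge\frac13$.*

*Proof.* (a) Given the other rows, $s_i$ has variance at most $(\kappa P)^2/2^J$. The threshold in $B_i$ equals $1/(80\kappa P)$. By Chebyshev's inequality, $B_i$ has conditional probability at most $6400n^2/2^J\le n^{-4}$. This bounds the first operator, and the second is its adjoint.

(b) The Beta posterior gives $E_is_i=(n\bar s-s_i)/(M+n-1)$. Hence
$$s_i-E_is_i=\frac{(M+n)s_i-n\bar s}{M+n-1},\qquad\sum_i(s_i-E_is_i)=\frac{Mn\,\bar s}{M+n-1}.$$
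Where $\bar s\le-1/40$, this sum is at most $-M/80$. The rows outside $A_*$ contribute at least $-M/160$, so the rows in $A_*$ contribute at most $-M/160$. Since $\bar s<0$, the first identity then gives $\sum_{i\in A_*}s_i\le-M/320$.

Apply (12) and a union bound over sets of at most $\delta M$ rows. This gives
$$\|1_{Z^c}x\|^2\le(2\tau_J)^2\,2^n\exp\Big(-\frac{2^J}{409600\,\delta}\Big).$$
We have $(2\tau_J)^2\le256^{2^{J+1}}$ and $2^J\ge n$. So the right side is at most $1/8$ for a small absolute $\delta$, and $\|1_Zx\|^2\ge1/8$. □

### B.2 The Hard Instance

The variable consists of $T$ *modules*. Module $t$ has blocks $x_j\in\mathcal H_j$ for $0\le j\le J$, and blocks $z,z',y\in\mathcal H_J$. We omit the superscript $t$ where possible. Positive and negative parts are taken pointwise, with $x=x_+-x_-$.

Fix a smooth radial map $\Pi$ that is the identity on the ball of radius $2$, satisfies $\|\Pi x\|\le3$, and has first and second derivatives bounded independently of the dimension. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $[0,\frac18]$ and $1$ on $[\frac14,\infty)$. Put $\alpha_1=1$ and $\alpha_t=\Gamma(\|y^{t-1}_+\|)$ for $t>1$.

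Let $W=\gamma_2J$, where $\gamma_2$ is a large absolute constant, and define
$$\Psi_{ij}(x)=\frac W2\,\mathbb E\big[(s_i+\vartheta_j)x_+^2\big]+2WP\Big[\|x_-\|^2+\|(x-\tau_j)_+\|^2+(\|x\|-1)_+^2\Big].$$
Let $o_i=n/\lceil n/2\rceil$ for odd $i$ and $e_i=n/\lfloor n/2\rfloor$ for even $i$, with both zero otherwise. Let $w_i=n/|A_*|$ on $B_i\cap Z$ and $w_i=0$ elsewhere. Then
$$\frac1n\sum_iw_i=1_Z,\qquad0\le w_i\le\frac n{\delta M}=O(\kappa P).$$

The loss $f_i$ is the sum over all modules of
$$
\begin{aligned}
&\sum_{j=0}^J\Psi_{ij}(x_j)-\alpha_t\big(3+\langle\mathbf 1,\Pi x_0\rangle\big)-\sum_{j=1}^J\langle\Pi x_j,\Pi x_{j-1}\otimes\Pi x_{j-1}\rangle\\
&\qquad+\frac{o_i}2\|x_J-z\|^2+\frac{e_i}2\|z-z'\|^2+\frac12\mathbb E\big[w_i\,(z'-E_iz'-y)_+^2\big].
\end{aligned}\tag{13}
$$

The first line selects tables with a low average score, and doubles their length until fingerprints become visible. The next two terms prevent a client from writing its own row into $z'$ during its visit. The last term lets client $i$ move $y$ only if $z'$ already depends on row $i$.

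**Lemma 12.** *Each $f_i$ is $O(JP)$-weakly convex and $O(J\kappa P)$-smooth, and $f(0)-\inf f=O(TJ^3)$.*

*Proof.* The terms containing $\Pi$ are bounded, with bounded and $O(1)$-Lipschitz gradients. Each block occurs in $O(1)$ of them. The first term of $\Psi_{ij}$ has curvature between $-WP$ and $O(W\kappa P)$. All remaining terms are convex and jointly $O(W\kappa P)$-smooth.

For the gap, put $u=\min\{P,J\}$. Then $\bar s+\vartheta_j\ge-u-P\,1_{\{\bar s<-u\}}$. We also have
$$\|x\|^2\le2+2(\|x\|-1)_+^2,\qquad x_+^2\le2\tau_j^2+2(x-\tau_j)_+^2 .$$
The penalties in $\Psi_{ij}$ absorb the unbounded terms, leaving
$$\frac1n\sum_i\Psi_{ij}(x)\ge-Wu-WP\tau_j^2\Pr(\bar s<-u).$$
If $u=P$, the probability is zero. If $u=J$, it is at most $e^{-2^jJ^2/4}$ by (12), and $P\tau_j^2e^{-2^jJ^2/4}\le1$ for large $n$. So each module contributes at least $-O(J^3)$ to $f$, while $f(0)\le0$. □

**Lemma 13.** *For every sequence of permutations, every point of $\mathcal S_{RT}$ has $y^T=0$.*

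*Proof.* Call a function *$V$-measurable* if it depends only on the rows in $V$. We prove the following invariant during meta-epoch $t$, where $V$ is the set of clients from its completed rounds: all blocks of module $t$ are $V$-measurable, $y^t=0$, and all later modules are zero. It holds at the start of the meta-epoch, because module $t$ is then zero.

Consider a client $i$ in the next round. Reshuffling ensures that $i\notin V$. Enlarge the subspace described by the invariant, allowing the blocks $x_j$ of module $t$ to be $(V\cup\{i\})$-measurable. If $i$ is odd, allow the same for $z$. We check that this subspace is closed under $\nabla f_i$.

- The gradient of the first line of (13) involves only $s_i$, constants, pointwise maps, scalar factors, tensor products and their contractions. These preserve $(V\cup\{i\})$-measurability.
- An odd client couples $x_J$ and $z$, which are both $(V\cup\{i\})$-measurable. An even client couples $z$ and $z'$, which are both $V$-measurable.
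- Since $z'=E_iz'$ and $y=0$, the last term has zero gradient.
- The factor $\alpha_{t+1}$ vanishes near $y^t=0$, so the later modules contribute zero gradient.

Summing these subspaces over the cohort preserves the invariant, with the cohort added to $V$. □

**Lemma 14.** *There is an absolute $\varepsilon>0$ such that $\|\nabla f\|\le\varepsilon$ implies $\|y^t_+\|\ge\frac14$ for every $t$.*

*Proof.* Fix a point with $\|\nabla f\|\le\varepsilon$. Steps 1 and 2 apply to every module.

*Step 1: the last three terms exert little force.* Put $r_i=\frac1nw_i(z'-E_iz'-y)_+$. This is nonnegative and supported on $B_i$. The term containing $\alpha_{t+1}$ contributes a pointwise nonpositive gradient in $y$. Hence $\nabla_yf\le-\sum_ir_i$, which gives
$$\Big\|\sum_ir_i\Big\|\le\varepsilon,\qquad\|r_i\|\le\varepsilon .$$
By Lemma 11(a), $\|\sum_i(r_i-E_ir_i)\|\le2\varepsilon$. The gradients in $z'$ and then in $z$ give
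$$\|z'-z\|\le3\varepsilon,\qquad\|z-x_J\|\le4\varepsilon .\tag{14}$$

*Step 2: each $x_j$ is close to a capped function on low-score tables.* Write $x=x_j$. Then
$$\nabla_{x_j}f=W(\bar s+\vartheta_j)x_++4WP\big[(x-\tau_j)_+-x_-\big]+\lambda x-F_j,\tag{15}$$
where $\lambda=4WP(1-1/\|x\|)_+$ and $F_j$ collects the coupling terms. By (14) and the bounds on $\Pi$, we have $\|F_j\|=O(1)$, independently of $\gamma_2$.

If $\|x\|\ge2$, then $\lambda\ge2WP$, and so $\langle\nabla_{x_j}f+F_j,x\rangle\ge WP\|x\|^2$. This is impossible for large $\gamma_2$. Thus $\|x_j\|<2$, and $\Pi$ is the identity near $x_j$.

Let $\hat x_j$ be $x_j$ restricted to the set
$$\{0\le x_j\le2\tau_j\}\cap\{\bar s\le-\vartheta_{j+1}\}.$$
Outside this set, (15) gives $|\nabla_{x_j}f+F_j|\ge W|x_j|/(40(J+1))$ pointwise. Consequently,
$$\|x_j-\hat x_j\|\le\eta,\qquad\text{where }\eta=O(1/\gamma_2).\tag{16}$$

*Step 3: if $\alpha_t=1$, then $\|x_j\|>1$ for every $j$.* We use induction on $j$. Put
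$$d_0=1_{\{\bar s\le-\vartheta_0\}},\qquad d_j=\hat x_{j-1}\otimes\hat x_{j-1}\quad(j\ge1).$$
The score of a table is the mean of the scores of its two halves. So $d_j$ is supported on $\{\bar s\le-\vartheta_j\}$. Also $0\le d_j\le\tau_j/8$. Finally $\|d_j\|\ge\frac14$, by Lemma 10 if $j=0$, and by the induction hypothesis and (16) otherwise.

The force $F_j$ is the sum of an incoming and an outgoing part. The incoming part is $\mathbf 1$ if $j=0$, and $x_{j-1}\otimes x_{j-1}$ otherwise. For $j<J$, the outgoing part is
$$\omega\mapsto\mathbb E_{\omega'}\big[(x_{j+1}(\omega,\omega')+x_{j+1}(\omega',\omega))\,x_j(\omega')\big],$$
which becomes nonnegative when each $x$ is replaced by $\hat x$. For $j=J$, it is $z-x_J$. By (14) and (16), $F_j\ge d_j$ pointwise, up to an error of norm $O(\eta+\varepsilon)$.

Suppose $\|x_j\|\le1$, so that $\lambda=0$. On the part of the support of $d_j$ where $x_j\le\tau_j$, (15) gives $\nabla_{x_j}f\le-F_j$. Hence
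$$\|d_j1_{\{x_j\le\tau_j\}}\|=O(\eta+\varepsilon).$$
On the remaining part $d_j\le x_j/8$, so the norm of $d_j$ there is at most $\frac18$. For small $\eta$ and $\varepsilon$, this contradicts $\|d_j\|\ge\frac14$.

*Step 4: the next module is activated.* Suppose $\alpha_t=1$. Step 3 and Lemma 11(b) give $\|1_Z\hat x_J\|\ge\frac13$. The definition of $r_i$ gives, pointwise,
$$1_Zz'\le y_++\sum_ir_i+\sum_i1_{B_i}|E_iz'| .$$
By (14) and (16), $\|z'-\hat x_J\|\le\eta+7\varepsilon$ and $\|z'\|\le3$. Lemma 11(a) now yields
$$\|y_+\|\ge\tfrac13-\eta-8\varepsilon-\tfrac3n\ge\tfrac14 .$$
Thus $\alpha_{t+1}=1$. Since $\alpha_1=1$, induction on $t$ completes the proof. □

### B.3 Combining the Bounds

*Proof of Theorem 3.* We combine three instances.

*The second term of $\mathcal L$.* By Lemmas 13 and 14, $\|\nabla f\|>\varepsilon$ on $\mathcal S_{RT}$. Rescale using Lemma 12 and (11). The squared gradient norm on $\mathcal S_{RT}$ becomes $\Omega(\rho\Delta/(PTJ^4))$, and $\rho/P=(L^2\rho/n)^{1/3}$. If $\kappa>\sqrt n$, use the instance for the smaller smoothness constant $\rho\sqrt n$, where $P=1$. For all $\kappa$ and $n>n_0$, we obtain
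$$\|\nabla f\|^2=\Omega\Big(\frac{\min\{\rho,(L^2\rho/n)^{1/3}\}\,\Delta}{T\ln^4n}\Big)\quad\text{on }\mathcal S_{RT}.\tag{17}$$

*The first term of $\mathcal L$.* We use the following result of Carmon et al. [2021, Lemmas 2 and 3]. The function
$$\Upsilon(u)=120\int_1^u\frac{t^2(t-1)}{1+t^2}\,dt$$
is nonnegative and $O(1)$-smooth, with $\Upsilon'(0)=0$ and $\Upsilon(0)\le10$. For $0<\mu\le1$, the function
$$h(x)=\frac{\sqrt\mu}2(x_1-1)^2+\frac12\sum_{l=1}^m(x_{l+1}-x_l)^2+\mu\sum_{l=1}^m\Upsilon(x_l)$$
satisfies $\|\nabla h(x)\|\ge\mu^{3/4}/4$ whenever $x_m=x_{m+1}=0$.

Choose two disjoint groups of $k$ clients each. Give the terms of the middle sum with odd $l$ to the first group and those with even $l$ to the second, multiplied by $n/k$. Give the other terms to every client. The average is $h$, and each loss is $O(\mu)$-weakly convex and $O(n/k)$-smooth.

Beyond the first coordinate, a round reveals at most one new coordinate, and only if a member of one of the groups takes part. Suppose there are at most $m-2$ such rounds and $n/k=O(\kappa\mu)$. The gap is at most $\sqrt\mu/2+10\mu m$, so (11) gives
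$$\|\nabla f\|^2=\Omega\Big(\frac{\rho\Delta}{1+m\sqrt\mu}\Big)\quad\text{on }\mathcal S_{RT}.$$
First take $k=\lfloor n/2\rfloor$, $\mu=1/\kappa$ and $m=RT+2$. If $\kappa\ge n$, also take $k=1$, $\mu=n/\kappa$ and $m=2T+2$. These choices give, respectively,
$$\Omega\Big(\min\Big\{\rho\Delta,\frac{\sqrt{L\rho}\,\Delta}{RT}\Big\}\Big),\qquad\Omega\Big(\min\Big\{\rho\Delta,\frac{\sqrt{L\rho}\,\Delta}{\sqrt n\,T}\Big\}\Big).\tag{18}$$

If $\kappa<n$, then $\sqrt{L\rho/n}\le\min\{\rho,(L^2\rho/n)^{1/3}\}$, so (17) covers the missing second bound. If $n\le n_0$, then $\mathcal L=O(\sqrt{L\rho}/R)$, so the first bound in (18) suffices. In every case, one of the three instances has squared gradient norm
$$\Omega\Big(\min\Big\{\rho\Delta,\frac{\mathcal L\Delta}{T\ln^4(2n)}\Big\}\Big)$$
throughout $\mathcal S_{RT}$. For a small enough $\gamma$, this exceeds $\epsilon$. □

## C Limitations

The upper and lower bounds differ by logarithmic factors and concern the range $\epsilon\lesssim\rho\Delta$. Theorem 3 is proved for linear-span methods and uses a very high dimension. FedCRP needs exact local gradients and knowledge of $L$, $\rho$ and $\Delta$. Its guarantee holds in expectation over fresh permutations, whereas the analysis of FedCDR holds for every order. We have not optimized the constants or evaluated the method experimentally.
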